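# Derivative-free optimization by linear interpolation without any control of geometry

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence proofs for model-based derivative-free optimization (DFO) rely on some control of the geometry of the interpolation set. We show that linear interpolation needs no such control. Our trust-region method evaluates the objective only at its trial points and always discards the oldest interpolation point. It has no geometry steps, criticality test or poisedness measure, and may start from a degenerate set.

If the radius is randomized, and is reset after every success, the gradients converge to zero almost surely for every real analytic or strictly convex $C^1$ objective with a bounded initial level set. With a fixed concave term in the model, the same holds without randomization for every $C^1$ objective with a bounded initial level set.

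With exact steps and a doubling rule for the radius, we also obtain complexity bounds for objectives that are bounded below and have Lipschitz gradients. The concave version needs $O(n^2\epsilon^{-2})$ evaluations. On strongly convex problems, the randomized linear version has expected cost polynomial in the dimension and the condition number, and logarithmic in the accuracy. No comparable guarantee is possible for exact steps based on poised interpolation of degree two or more.

**Keywords:** derivative-free optimization, geometry of the interpolation set, global convergence, evaluation complexity.

## 1 Introduction

Model-based DFO methods replace the objective by an interpolant of known function values and minimize it in a trust region (see Powell, 1994, and Conn, Scheinberg and Vicente, 2009). The usual error bounds require the interpolation points to be well poised, and nothing obviously forces model minimizers to have this property. Convergent methods therefore measure poisedness and spend function evaluations on restoring it.

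Fasano, Morales and Nocedal (2009) omitted all such precautions and still obtained good numerical results. Scheinberg and Toint (2010) then asked whether the precautions are needed for global convergence. From two examples, one with quadratic and one with linear models, they concluded that geometry cannot be ignored. They also proved that unsuccessful trial points can repair the interpolation set. Their algorithm consults the Lagrange polynomials to decide which point to discard, and constructs a well-poised set whenever the model gradient becomes small.

Other convergent methods keep at least one device of this kind. Marazzi and Nocedal (2002) constrain the step to avoid degenerate positions, and Powell (2012) inserts alternative iterations. Bandeira, Scheinberg and Vicente (2014) and Menickelly (2023) rely on random models or subspaces. Complexity bounds of order $n^2\epsilon^{-2}$ were obtained by Garmanjani, Júdice and Vicente (2016), and by Chaudhry and Scheinberg (2025), who avoid the criticality step but retain geometry-correcting steps. Chaudhry, Scheinberg and Sun (2026) incorporate Powell's handling of geometry into that analysis.

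We show that, for linear interpolation, all these devices can be removed at once. The model is either linear or linear minus a fixed multiple $\frac12\sigma\|s\|^2$, and the oldest point is always discarded. For every initial interpolation set, we prove the following.

- **Global convergence (Theorem 5.3).** Let $f$ be $C^1$ with a bounded initial level set, and reset the radius after each success. If $\sigma>0$, then $\nabla f(x_k)\to0$. If $\sigma=0$ and the radius is randomized, this holds almost surely, provided lines meet the level surfaces of $f$ in sets of length zero.
- **Nonconvex complexity (Theorem 6.4).** Let $f$ be bounded below with Lipschitz gradient. With $\sigma>0$, exact steps and suitable radius updates, $O(n^2\epsilon^{-2})$ evaluations give a gradient of norm at most $\epsilon$.
- **Strongly convex complexity (Theorem 6.5).** If $f$ is also strongly convex and the initial radius is large enough, the same steps and updates, with $\sigma=0$ and a randomized radius, have polynomial expected cost.

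Randomization affects only the length of a step. Its direction always comes from the model.

The proofs rest on a second kind of self-correction, which takes place on the graph of $f$. A rejected point lies above the hyperplane through the preceding graph points. Consecutive rejected points therefore span a nondegenerate simplex, which is incompatible with $f$ being nearly linear. For exact steps, the rejected directions are moreover pairwise non-acute, and this gives polynomial constants.

Section 2 describes the models, and Section 3 explains why their degree matters. The algorithm is stated in Section 4. Its convergence and complexity are analyzed in Sections 5 and 6, and Section 7 discusses the scope of the results.

## 2 Interpolation models and trust-region steps

We consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{2.1}$$

where $f$ is continuously differentiable but only its values are available. All norms are Euclidean.

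### 2.1 Linear interpolation on arbitrary sets

Fix $\sigma\ge0$. Given an iterate $x$ and a list $\mathcal Y$ of $n$ further points, we seek a model

$$m(x+s)=f(x)+\bar g^Ts-\tfrac12\sigma\|s\|^2 \tag{2.2}$$

that agrees with $f$ on $\mathcal Y$. Only $\bar g$ is unknown, and $\sigma=0$ gives ordinary linear interpolation.

A method that ignores geometry must be defined on degenerate sets too. We therefore write $\bar g=g/\tau$ and state the interpolation conditions in the homogeneous form

$$g^T(y-x)=\tau\left[f(y)-f(x)+\tfrac12\sigma\|y-x\|^2\right]\quad(y\in\mathcal Y),\qquad \tau\ge0,\quad (g,\tau)\ne0. \tag{2.3}$$

There are $n$ equations in $n+1$ unknowns, so a solution always exists. If the set is poised, meaning that the vectors $y-x$ are linearly independent, then $\tau>0$ and $g/\tau$ is the gradient of the unique interpolant.

For $\sigma=0$, the vector $(g,-\tau)$ is normal to a hyperplane through $n+1$ points of the graph of $f$, and $\tau=0$ means that this hyperplane is vertical. Our results hold for *any* solution of (2.3), so degeneracy never has to be detected.

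### 2.2 Trust-region steps

If $\tau>0$ and $g\neq0$, the minimizer of (2.2) in the ball of radius $\Delta$ around $x$ is $x-\Delta g/\|g\|$. This expression does not involve $\tau$, and we use it for $\tau=0$ as well. More generally, we allow any trial point $x+\Delta u$ with

$$\|u\|=1\quad\text{and}\quad g^Tu\le-\kappa_{\rm C}\|g\|, \tag{2.4}$$

where $\kappa_{\rm C}\in(0,1]$ is fixed. Steps are called *exact* if $\kappa_{\rm C}=1$. Smaller values admit variable-metric directions with uniformly bounded condition numbers.

## 3 Why the degree of the model matters

The two examples of Scheinberg and Toint (2010) are of different natures. The first reflects an obstruction that no choice of radii or of poised sets can remove. The second disappears when interpolation is understood as in (2.3).

### 3.1 Example 1

The following is a variant of their quadratic example. Let $n\ge2$ and $d\ge2$, and consider the analytic and strongly convex function

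$$f(x)=\|x\|^2+\sin [x]_n,$$

where $[x]_n$ is the last component of $x$. Start from $x_0=(1,0,\dots,0)^T$ and the points $x_0+\pi\alpha$, where $\alpha$ ranges over the nonnegative integer vectors whose components sum to at most $d$. This set is poised for interpolation of degree $d$.

Consider any algorithm that interpolates on poised subsets of the known points, and evaluates $f$ only at exact model minimizers in balls centered at $x_0$ or at earlier trial points. Initially all data agree with $\|x\|^2$. As long as they do, the model is $\|x\|^2$ and the trial point lies on the segment $[0,x_0]$, where $f$ again agrees with $\|x\|^2$.

The algorithm thus never leaves this segment, on which the last component of $\nabla f$ equals one. This is so however the radii and subsets are chosen, even at random.

### 3.2 Example 2

Their linear example has $f(x)=[x]_1^2+4([x]_2-\frac12)^2$ and ends with the collinear points $(0,0)^T$ and $(\pm\frac12,0)^T$. The function values are $1$, $\frac54$ and $\frac54$, so no linear interpolant exists.

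Moving $(\frac12,0)^T$ to $(\frac12,h)^T$ gives a poised set, with model gradient

$$\left(-\frac12,\ \frac1{2h}-4+4h\right)^T.$$

As $h\to0$, the step becomes perpendicular to the line containing the points. In agreement with this limit, (2.3) gives $\tau=0$ and $g$ parallel to $(0,1)^T$ when $h=0$. The next step therefore leaves the line.

The difference between the examples is that a quadratic can agree with $f$ along a whole line. A nonconstant linear function cannot, if $f$ is bounded below.

## 4 The new algorithm

---

**Algorithm 1: A DFO algorithm without geometry control**

**Step 0: Initialization.** A point $x_0$, an arbitrary ordered list $\mathcal Y_0$ of $n$ points and a radius $\delta_0>0$ are given, together with constants $\sigma\ge0$, $\kappa_{\rm C}\in(0,1]$, $\gamma\in(0,1)$ and $\Gamma\in(1,\infty]$. Evaluate $f$ at these $n+1$ points and set $k=0$.

**Step 1: Compute a direction.** Let $(g_k,\tau_k)$ be any solution of (2.3) for $x_k$ and $\mathcal Y_k$. Choose $u_k$ satisfying (2.4).

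**Step 2: Evaluate the trial point.** Choose $\xi_k\in[\frac12,1]$. Set $\Delta_k=\xi_k\delta_k$ and $x_k^+=x_k+\Delta_ku_k$, and compute $f(x_k^+)$.

**Step 3: Define the next iterate.**

- **Step 3a: Successful iteration.** If $f(x_k^+)<f(x_k)-\frac14\sigma\Delta_k^2$, set $x_{k+1}=x_k^+$ and $\delta_{k+1}=\min[\Gamma\delta_k,\delta_0]$, and append $x_k$ to the list.
- **Step 3b: Unsuccessful iteration.** Otherwise set $x_{k+1}=x_k$ and $\delta_{k+1}=\gamma\delta_k$, and append $x_k^+$ to the list.

**Step 4: Discard the oldest point.** Delete the first entry of the list to obtain $\mathcal Y_{k+1}$. Increase $k$ by one and return to Step 1.

---

Each iteration costs one evaluation. The choice $\Gamma=\infty$ resets the radius after every success, as in a backtracking linesearch. For $\sigma>0$, Step 3a uses the sufficient decrease test of direct search (see Kolda, Lewis and Torczon, 2003).

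We say that the radius is *randomized* if $\xi_k$ is uniform on $[\frac12,1]$ and independent of all earlier choices, including $u_k$. Those choices are then assumed to be measurable.

A *run* is a maximal sequence of consecutive iterations with the same iterate. It either ends with a successful iteration or is infinite. We define the *slope* and the *residual* of iteration $k$ by

$$a_k\stackrel{\rm def}{=}\frac{f(x_k^+)-f(x_k)}{\Delta_k}+\tfrac12\sigma\Delta_k,\qquad r_k\stackrel{\rm def}{=}a_k-\nabla f(x_k)^Tu_k. \tag{4.1}$$

Two facts about slopes drive the analysis. First,

$$a_k\ge\tfrac14\sigma\Delta_k\ge0\quad\text{if iteration $k$ is unsuccessful.} \tag{4.2}$$

Second, if iterations $i$ and $j$ belong to the same run and $0<j-i\le n$, then $x_i^+\in\mathcal Y_j$, and (2.3) gives

$$g_j^Tu_i=\tau_ja_i. \tag{4.3}$$

When considering consecutive iterations of one run, we number them from zero and denote their common iterate by $x$.

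## 5 Global convergence

We use the following assumptions.

**A1:** $f$ is continuously differentiable on $\mathbb R^n$, and $\mathcal L=\{x\mid f(x)\le f(x_0)\}$ is bounded.

**A2:** for every $x\in\mathcal L$ and every unit vector $u$, the set $\{t>0\mid f(x+tu)=f(x)\}$ has Lebesgue measure zero.

A2 is needed only for $\sigma=0$. It is a slight strengthening of the hemivariate property of Ortega and Rheinboldt (1970), and clearly holds for strictly convex functions. It also holds for every real analytic function satisfying A1, because $t\mapsto f(x+tu)$ is then analytic and nonconstant.

We begin with the self-correction property.

**Lemma 5.1** *Suppose that iterations $0,\dots,n$ are unsuccessful, that $a_0\ne0$, and that $|a_j|\le2|a_0|$ for $j=1,\dots,n$. Then*

$$\|\nabla f(x)\|\le\kappa_n\max_{0\le j\le n}|r_j|,\qquad\text{where}\quad\kappa_n\stackrel{\rm def}{=}(n+1)\left(\sqrt{10}/\kappa_{\rm C}\right)^n. \tag{5.1}$$

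**Proof.** Define vectors in $\mathbb R^{n+1}$ by

$$z_j=(u_j,\ a_j/|a_0|)\quad\text{and}\quad c_j=(-g_j,\ \tau_j|a_0|).$$

Then $1\le\|z_j\|\le\sqrt5$.

Let $j\ge1$. By (4.3), $c_j$ is orthogonal to $z_0,\dots,z_{j-1}$. In particular, $\tau_j|a_0|=|g_j^Tu_0|\le\|g_j\|$. Since $(g_j,\tau_j)\neq0$, this shows that $g_j\ne0$ and $\|c_j\|\le\sqrt2\|g_j\|$. Moreover, (2.4) and (4.2) give

$$c_j^Tz_j=\tau_ja_j-g_j^Tu_j\ge\kappa_{\rm C}\|g_j\|. \tag{5.2}$$

The distance from $z_j$ to the span of its predecessors is therefore at least $\kappa_{\rm C}/\sqrt2$.

It follows that the matrix $Z$ with rows $z_j^T$ satisfies $|\det Z|\ge(\kappa_{\rm C}/\sqrt2)^n$. The norm of a column of $Z^{-1}$ is the volume spanned by $n$ of the rows of $Z$, divided by $|\det Z|$. It is thus at most $(\sqrt{10}/\kappa_{\rm C})^n$.

Finally, the vector $c=(-\nabla f(x),|a_0|)$ satisfies $Zc=(r_0,\dots,r_n)^T$, and (5.1) follows. □

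The constant $\kappa_n$ does not depend on the size of $a_0$. This is what removes the need for a criticality step: a misleadingly flat model can persist only while the slopes grow geometrically.

Under A1, let $\mathcal K$ be the compact set of points within distance $\delta_0$ of $\mathcal L$, and define

$$G=\max_{x\in\mathcal K}\|\nabla f(x)\|+\tfrac12\sigma\delta_0.$$

If $\Gamma=\infty$, the iteration in position $i=0,1,\dots$ of any run has $\delta_k=\gamma^i\delta_0$.

**Lemma 5.2** *Suppose that A1 holds and $\Gamma=\infty$. For every $\epsilon>0$ there is an integer $i_\epsilon$ with the following property. If a run has $\|\nabla f(x)\|\ge\epsilon$, and its iteration in position $i_\epsilon$ has a slope of modulus at least $\alpha>0$, then the run ends at a position no later than*

$$M(\epsilon,\alpha)\stackrel{\rm def}{=}i_\epsilon+n\left(\lfloor\log_2(G/\alpha)\rfloor+1\right).$$

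**Proof.** Let $\omega$ be the modulus of continuity of $\nabla f$ on $\mathcal K$. The mean-value theorem gives

$$|a_k|\le G\quad\text{and}\quad |r_k|\le\omega(\delta_k)+\tfrac12\sigma\delta_k.$$

Choose $i_\epsilon$ so that the second bound is smaller than $\epsilon/\kappa_n$ whenever $\delta_k\le\gamma^{i_\epsilon}\delta_0$.

From position $i_\epsilon$ onwards, the conclusion of Lemma 5.1 is false. Hence every unsuccessful iteration with nonzero slope is followed, within $n$ iterations, either by a success or by a slope more than twice as large in modulus. As $|a_k|\le G$, the second alternative occurs at most $\lfloor\log_2(G/\alpha)\rfloor$ times in succession. □

**Theorem 5.3** *Suppose that A1 holds and $\Gamma=\infty$, and let $\mathcal Y_0$ be arbitrary.*

*(i) If $\sigma>0$, then $\lim_{k\to\infty}\nabla f(x_k)=0$ for every choice of the $\xi_k$.*

*(ii) If $\sigma=0$, A2 holds and the radius is randomized, then $\lim_{k\to\infty}\nabla f(x_k)=0$ almost surely.*

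**Proof.** Fix $\epsilon>0$, and call a run an $\epsilon$-run if its iterate satisfies $\|\nabla f(x)\|\ge\epsilon$. It suffices to show that every $\epsilon$-run is finite and that there are finitely many of them, and then to let $\epsilon$ tend to zero along a sequence.

(i) By (4.2), an unsuccessful iteration in position $i_\epsilon$ has slope at least $\alpha=\frac18\sigma\gamma^{i_\epsilon}\delta_0$. By Lemma 5.2, every $\epsilon$-run ends by position $M=M(\epsilon,\alpha)$. It then reduces $f$ by at least $\frac1{16}\sigma\gamma^{2M}\delta_0^2$. Since $f$ is bounded below, this happens only finitely often.

(ii) By A2, almost surely $a_k\ne0$ for all $k$. Lemma 5.2 then shows that every $\epsilon$-run is finite.

To count these runs, fix a position $i$ and consider

$$\max_{\xi\in[1/2,1]}\left|f(x+\xi\gamma^i\delta_0u)-f(x)\right|$$

as a function of $x\in\mathcal L$ and the unit vector $u$. It is continuous, and positive by A2. By compactness it is at least $2t_i$ for some $t_i>0$. Uniform continuity of $f$ on $\mathcal K$ then provides $p_i>0$ such that an iteration in position $i$ satisfies

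$$|f(x_k^+)-f(x_k)|\ge t_i \tag{5.3}$$

with conditional probability at least $p_i$, whatever the past.

Set

$$M=M(\epsilon,t_{i_\epsilon}/\delta_0),\qquad p=\prod_{i=0}^Mp_i,\qquad t=\min_{0\le i\le M}t_i.$$

Given the history at the start of an $\epsilon$-run, the probability that (5.3) holds at all its iterations in positions up to $M$ is at least $p$. In that event the run ends by position $M$, by Lemma 5.2, and it reduces $f$ by at least $t$.

The number $R$ of $\epsilon$-runs therefore satisfies

$$p\,t\,\mathbb E[R]\le f(x_0)-\min f,$$

and so it is almost surely finite. □

The proof covers two variants of the algorithm.

First, part (ii) remains true with the usual ratio test. For $\eta\in(0,1)$, declare an iteration successful when $\tau_ka_k<\eta\,g_k^Tu_k$. Successful iterations then still decrease $f$, while unsuccessful ones satisfy (5.2) with $(1-\eta)\kappa_{\rm C}$ in place of $\kappa_{\rm C}$.

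Second, nothing was assumed about the list with which a run starts. Any finite number of other iterations that do not increase $f$, for instance with quadratic models, may thus be inserted between runs. The conclusions then apply to the iterates of the runs.

## 6 Evaluation complexity

The constant in Lemma 5.1 is exponential in $n$. Exact steps lead to much better geometry, and we assume in this section that

$$\kappa_{\rm C}=1,\qquad\Gamma=2,\qquad\gamma=2^{-1/N},\quad\text{where } N=4n. \tag{6.1}$$

We replace A1 and A2 by the following assumption.

**A3:** $\nabla f$ is Lipschitz continuous on $\mathbb R^n$ with constant $L$, and $f\ge f_{\rm low}$.

Consider consecutive unsuccessful iterations with positive slopes. For each of them except the first, (4.3) implies $g_j\ne0$. We may thus scale $(g_j,\tau_j)$ so that $g_j=-u_j$, and (4.3) becomes

$$u_i^Tu_j=-a_i\tau_j\le0\qquad(0<j-i\le n). \tag{6.2}$$

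Systems of pairwise non-acute vectors are classical (see Fiedler, 2011). What matters here is the product form of (6.2). We exploit it through least-norm points of affine hulls, a device familiar from Wolfe (1976).

**Lemma 6.1** *Suppose that steps are exact and that iterations $0,\dots,n$ are unsuccessful with positive slopes. Define*

$$\Lambda=\min\left[\frac1{\min_ja_j},\ \frac{1+\sqrt n}{a_0}\right].$$

*Then there are $\lambda_0,\dots,\lambda_n\ge0$ such that*

$$\sum_j\lambda_ju_j=0,\qquad\sum_j\lambda_ja_j=\sum_j\lambda_jr_j=1,\qquad\sum_j\lambda_j\le\Lambda. \tag{6.3}$$

*Moreover, for all $c\in\mathbb R^n$ and $\theta\in\mathbb R$,*

$$\|c\|\le\left[\sqrt n+\Lambda\Big(\sum_{j=1}^na_j^2\Big)^{1/2}\right]\max_{0\le j\le n}|c^Tu_j-\theta a_j|. \tag{6.4}$$

**Proof.** Let $v_j=u_j/a_j$. Let $\mathcal A_j$ be the affine hull of $v_0,\dots,v_j$, let $q_j$ be its point of least norm, and set $d_j=v_j-q_{j-1}$ for $j\ge1$.

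By (6.2), $v_i^Tv_j=-\tau_j/a_j$ for every $i<j$. Hence $v_j$ is orthogonal to the subspace parallel to $\mathcal A_{j-1}$. The same is true of $q_{j-1}$, and therefore of $d_j$. That subspace contains $d_1,\dots,d_{j-1}$. Furthermore, $v_j^Tq_{j-1}=-\tau_j/a_j\le0$, so that

$$\|d_j\|\ge\|v_j\|=1/a_j. \tag{6.5}$$

Thus $d_1,\dots,d_n$ form an orthogonal basis, $\mathcal A_n=\mathbb R^n$ and $q_n=0$.

By orthogonality, $q_j=q_{j-1}+\beta_jd_j$, where

$$\beta_j=\frac{\|q_{j-1}\|^2-v_j^Tq_{j-1}}{\|q_{j-1}\|^2-2v_j^Tq_{j-1}+\|v_j\|^2}\in[0,1].$$

Consequently $q_j$ is a convex combination of $v_0,\dots,v_j$, in which the weight of $v_i$ is at most $\beta_i$ for $i\ge1$. Write it as

$$q_j=\sum_{i\le j}\lambda_i^{(j)}u_i,\qquad\lambda_i^{(j)}\ge0,\qquad\sum_{i\le j}\lambda_i^{(j)}a_i=1.$$

The last identity gives $\sum_i\lambda_i^{(j)}\le1/\min_ia_i$. We also have $\lambda_0^{(j)}\le1/a_0$ and, by (6.5), $\lambda_i^{(j)}\le\beta_i\|d_i\|$ for $i\ge1$. Since

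$$\sum_{i=1}^n\beta_i^2\|d_i\|^2=\|q_n-q_0\|^2=1/a_0^2,$$

the Cauchy–Schwarz inequality gives $\sum_i\lambda_i^{(j)}\le(1+\sqrt n)/a_0$.

Hence $\sum_i\lambda_i^{(j)}\le\Lambda$ for every $j$. Taking $\lambda=\lambda^{(n)}$ and using (4.1) proves (6.3).

Now put $w_i=c^Tu_i-\theta a_i$. Then

$$c^Td_j=\frac{w_j}{a_j}-\sum_{i<j}\lambda_i^{(j-1)}w_i,$$

and (6.5) yields $|c^Td_j|/\|d_j\|\le(1+\Lambda a_j)\max_i|w_i|$. Expanding $c$ in the basis $\{d_j\}$ gives (6.4). □

If $|r_j|\le\nu$ for all $j$, then (6.3) implies $\nu\Lambda\ge1$, that is,

$$\min_ja_j\le\nu\quad\text{and}\quad a_0\le(1+\sqrt n)\nu. \tag{6.6}$$

The next lemma removes the factor $\sqrt n$ from the second bound, in the mean square over a suitable block of iterations.

**Lemma 6.2** *Suppose that steps are exact and that iterations $0,\dots,3n-1$ are unsuccessful, with positive slopes and $|r_j|\le\nu$. Let $S$ be the smallest sum of $a_j^2$ over $n$ consecutive indices in $\{1,\dots,3n-1\}$. Then $S\le16n\nu^2$.*

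**Proof.** Assume that $S>16n\nu^2$. We derive incompatible lower and upper bounds on a sum of the $\tau_j$.

Set $b_j=a_j^2-2\nu a_j$, so that $b_j\ge\frac12a_j^2-2\nu^2$. The sum of $b_j$ over any $n$ consecutive indices in $\{1,\dots,3n-1\}$ is then positive. Let $P_i=\sum_{j=1}^{i-1}b_j$, and let $m$ minimize $P_i$ over $n\le i\le2n-1$. Since $P_i>P_{i-n}\ge P_m$ for $2n\le i\le3n-1$, we obtain

$$\sum_{j=m}^{i-1}b_j\ge0\qquad(m\le i\le m+n). \tag{6.7}$$

Apply Lemma 6.1 to iterations $m,\dots,m+n$. Until (6.9), all indices range over this block. Multiplying the first identity of (6.3) by $u_j^T$ and using (6.2), we find

$$\lambda_j=\tau_j\sum_{i<j}\lambda_ia_i+a_jT_j,\qquad\text{where}\quad T_j=\sum_{i>j}\tau_i\lambda_i. \tag{6.8}$$

By (6.7),

$$\sum_jb_jT_j=\sum_i\tau_i\lambda_i\sum_{j<i}b_j\ge0.$$

Together with (6.8) and (6.3), this gives

$$2\nu\sum_ja_jT_j\le\sum_ja_j^2T_j\le\sum_ja_j\lambda_j=1.$$

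Summing (6.8) and using (6.3) again, we deduce that

$$1\le\nu\sum_j\lambda_j\le\nu\sum_{j=m+1}^{m+n}\tau_j+\frac12. \tag{6.9}$$

For the upper bound, let $I$ and $J$ be index sets with $\max I<\min J$ and $\max J-\min I\le n$. Put $A=\sum_{i\in I}a_i^2$ and $B=\sum_{j\in J}\tau_j^2$. By (6.2), the vectors $\sum_{i\in I}a_iu_i$ and $\sum_{j\in J}\tau_ju_j$ have squared norms at most $A$ and $B$, and their inner product is $-AB$. The Cauchy–Schwarz inequality gives

$$AB\le1. \tag{6.10}$$

Let $\ell$ be the largest index in $\{m+1,\dots,m+n\}$ such that $\sum_{i=\ell-n}^ma_i^2\ge S/2$. It exists because $m+1$ qualifies. Taking $I=\{\ell-n,\dots,m\}$ and $J=\{m+1,\dots,\ell\}$ in (6.10) gives

$$\sum_{j=m+1}^{\ell}\tau_j^2\le2/S.$$

If $\ell<m+n$, the maximality of $\ell$ and the definition of $S$ imply $\sum_{i=m+1}^{\ell}a_i^2\ge S/2$. A second application of (6.10) then gives

$$\sum_{j=\ell+1}^{m+n}\tau_j^2\le2/S.$$

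In both cases,

$$\sum_{j=m+1}^{m+n}\tau_j\le2\sqrt{n/S}<\frac1{2\nu},$$

which contradicts (6.9). □

We also need a counting argument of the kind usual in trust-region theory.

**Lemma 6.3** *Suppose that (6.1) holds and that, for some $\kappa_\Delta>0$,*

$$\|\nabla f(x_k)\|\le\kappa_\Delta\delta_k\quad\text{whenever iterations $k,\dots,k+N-1$ are unsuccessful.} \tag{6.11}$$

*Let $0<\epsilon\le\kappa_\Delta\delta_0$, and suppose that $\|\nabla f(x_k)\|>\epsilon$ for all $k<K$. Then $\delta_k\ge\epsilon/(2\kappa_\Delta)$ for all $k\le K$, and*

$$K\le(N+1)s_K+N\log_2(2\kappa_\Delta\delta_0/\epsilon), \tag{6.12}$$

*where $s_K$ is the number of successful iterations before iteration $K$.*

**Proof.** Write $\delta_k=\gamma^{i_k}\delta_0$. An unsuccessful iteration increases $i_k$ by one, and a successful one replaces it by $\max[i_k-N,0]$. Let $i_*\ge0$ be the least integer with $\kappa_\Delta\gamma^{i_*}\delta_0\le\epsilon$.

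Consider a run that starts before iteration $K$ with $i_k\le i_*$. By (6.11), it ends with $i_k\le i_*+N-1$, so the next run again starts with $i_k\le i_*$. By induction, $i_k\le i_*+N-1$ for all $k\le K$. Hence

$$\delta_k\ge\tfrac12\gamma^{i_*-1}\delta_0\ge\epsilon/(2\kappa_\Delta).$$

Finally, $(K-s_K)-Ns_K\le i_K=N\log_2(\delta_0/\delta_K)$, which gives (6.12). □

**Theorem 6.4** *Suppose that A3 and (6.1) hold and that $\sigma>0$. Let*

$$\kappa_\Delta=20\sqrt n\,(L+\sigma)^2/\sigma\quad\text{and}\quad0<\epsilon\le\kappa_\Delta\delta_0.$$

*Then, for every $\mathcal Y_0$ and every choice of the $\xi_k$, Algorithm 1 reaches an iterate with $\|\nabla f(x_k)\|\le\epsilon$ in at most*

$$\frac{64(4n+1)\kappa_\Delta^2}{\sigma}\,\frac{f(x_0)-f_{\rm low}}{\epsilon^2}+4n\log_2\frac{2\kappa_\Delta\delta_0}{\epsilon}$$

*iterations. For fixed $L$, $\sigma$, $\delta_0$ and $f(x_0)-f_{\rm low}$, this is $O(n^2\epsilon^{-2})$.*

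**Proof.** Consider $N$ consecutive unsuccessful iterations, the first of which has $\delta_k=\delta$. Their radii $\Delta_j$ lie in $[\delta/4,\delta]$. By (4.2) and A3,

$$a_j\ge\alpha\stackrel{\rm def}{=}\frac{\sigma\delta}{16}\quad\text{and}\quad|r_j|\le\nu\stackrel{\rm def}{=}\frac{(L+\sigma)\delta}2.$$

Lemma 6.2 provides $n+1$ consecutive iterations among them whose last $n$ slopes have Euclidean norm at most $4\sqrt n\,\nu$. Apply (6.4) to these iterations with $c=\nabla f(x)$ and $\theta=1$. Since $\Lambda\le1/\alpha$ and $\alpha\le\nu$,

$$\|\nabla f(x)\|\le5\sqrt n\,\nu^2/\alpha=\kappa_\Delta\delta.$$

Thus (6.11) holds. As long as the gradient norms exceed $\epsilon$, Lemma 6.3 shows that each successful iteration reduces $f$ by at least

$$\tfrac1{16}\sigma\delta_k^2\ge\frac{\sigma\epsilon^2}{64\kappa_\Delta^2}.$$

This bounds $s_K$, and the conclusion follows from (6.12). □

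Taking $\theta=0$ in the same argument describes the geometry that the algorithm produces. Among any $N$ consecutive rejected directions, there are $n+1$ consecutive ones such that

$$\max_j|c^Tu_j|\ge\frac{\sigma}{40(L+\sigma)}\,\frac{\|c\|}{\sqrt n}\qquad\text{for all }c\in\mathbb R^n.$$

Up to a factor independent of $n$, this is the bound satisfied by an orthonormal basis. It holds however degenerate the interpolation set was at the start of the run.

For strongly convex problems, the curvature of $f$ can play the part of $\sigma$.

**Theorem 6.5** *Suppose that A3 and (6.1) hold, that $\sigma=0$ and that the radius is randomized. Let $f$ be $\mu$-strongly convex with minimizer $x_*$, and let $\delta_0\ge\|x_0-x_*\|$. Write $\phi_k=f(x_k)-f(x_*)$. For $0<\epsilon<\phi_0$, let $K$ be the first index with $\phi_K\le\epsilon$. Then, for every $\mathcal Y_0$,*

$$\mathbb E[K]\le2(N+1)\left[1+6400(N+1)n^3\Big(\frac L\mu\Big)^4\ln\frac{\phi_0}\epsilon\right]+2N\log_2\frac{2\kappa_\Delta\delta_0}{\sqrt{\mu\epsilon}},$$

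*where $\kappa_\Delta=10n^{3/2}L^2/\mu$.*

**Proof.** For fixed $x_k$ and $u_k$, the function $\Delta\mapsto f(x_k+\Delta u_k)-\frac12\mu\Delta^2$ is convex. Hence $a_k-\frac12\mu\Delta_k$ is a nondecreasing function of $\Delta_k$. In particular, almost surely no slope vanishes, and all unsuccessful iterations have positive slopes.

We first verify (6.11). Consider $N\ge3n+1$ consecutive unsuccessful iterations, numbered from zero, the first of which has nominal radius $\delta$. Their residuals satisfy

$$\alpha\stackrel{\rm def}{=}\frac{\mu\delta}8\le r_j\le\frac{L\delta}2\stackrel{\rm def}{=}\nu.$$

Since $\sum_j\lambda_j(a_j-r_j)=0$ in (6.3), there is an $m\le n$ with $a_m\ge\alpha$. By (6.6), $a_j\le2\sqrt n\,\nu$ for every $j\le2n$. For iterations $m,\dots,m+n$ we have $\Lambda\le2\sqrt n/\alpha$, and (6.4) gives

$$\|\nabla f(x)\|\le\left(\sqrt n+4n^{3/2}\nu/\alpha\right)\nu\le5n^{3/2}\nu^2/\alpha=\kappa_\Delta\delta.$$

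Now let $k<K$. For $j\le k$, strong convexity gives $\|\nabla f(x_j)\|^2\ge2\mu\phi_j>\mu\phi_k$. The assumption on $\delta_0$ gives $\sqrt{\mu\phi_0}\le L\delta_0\le\kappa_\Delta\delta_0$. Lemma 6.3 therefore yields

$$\delta_k\ge\sqrt{\mu\phi_k}/(2\kappa_\Delta). \tag{6.13}$$

Set $t=1/(8(N+1))$, and call a successful iteration *weak* if $-t\mu\delta_k<a_k<0$. By the monotonicity noted above, this confines $\Delta_k$ to an interval of length at most $2t\delta_k$. Each iteration is thus a weak success with conditional probability at most $4t$.

By (6.13), every other successful iteration before $K$ reduces $f$ by

$$-a_k\Delta_k\ge\tfrac12t\mu\delta_k^2\ge\zeta\phi_k,\qquad\text{where}\quad\zeta=\frac{t\mu^2}{8\kappa_\Delta^2}=\frac{(\mu/L)^4}{6400(N+1)n^3}.$$

There are at most $1+\zeta^{-1}\ln(\phi_0/\epsilon)$ such iterations.

For an integer $M$, let $K_M=\min[K,M]$. The expected number of weak successes before $K_M$ is at most $4t\,\mathbb E[K_M]$. Apply (6.12) with $\sqrt{\mu\epsilon}$ in place of $\epsilon$ and take expectations. Since $4t(N+1)=\frac12$,

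$$\mathbb E[K_M]\le\tfrac12\mathbb E[K_M]+(N+1)\left[1+\zeta^{-1}\ln\frac{\phi_0}{\epsilon}\right]+N\log_2\frac{2\kappa_\Delta\delta_0}{\sqrt{\mu\epsilon}}.$$

Rearranging and letting $M\to\infty$ completes the proof. □

## 7 Discussion

Whether geometry can be ignored depends on the degree of the model. For poised interpolation of degree two or more, exact model minimizers can fail on an analytic, strongly convex function, whatever the radii and the discarding rule. For linear interpolation, under the assumptions of Theorem 5.3, it is enough to discard the oldest point. The self-correction found by Scheinberg and Toint (2010) then needs neither Lagrange polynomials nor a criticality step.

The random radius and the concave term have the same purpose. They supply a nonzero slope from which the growth in Lemma 5.2 can start, and they prevent successful steps from being systematically negligible. Neither uses any measure of the geometry.

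The bound of Theorem 6.4 has the same order as those of Garmanjani et al. (2016) and Chaudhry and Scheinberg (2025), which use geometry control, and that of direct search (Vicente, 2013). It is not the best dependence on $n$ available when sample points may be placed freely. Chaudhry et al. (2026) obtain $O(n^{3/2}\epsilon^{-2})$ by adapting the acceptance test to the dimension, and finite differences on a small stencil give $O(n\epsilon^{-2})$. We do not claim that the exponents in Theorem 6.5 are sharp. The analysis assumes exact arithmetic, and we have not tested the method numerically.

The results do not establish convergence of the method of Fasano et al. (2009) itself, which uses quadratic models and discards the farthest point. Example 1 excludes a guarantee for all starting sets as long as poised interpolants are used, but it depends on $f$ being exactly quadratic along a line. Whether quadratic interpolation without geometry control converges for almost every problem remains open.
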